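# A Sharp Threshold for Efficient Inference in Discretely Observed Continuous Time Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Equally spaced observations of a continuous-time Markov chain (CTMC) need not determine its generator. A common remedy is to assume real and distinct eigenvalues, which restores identifiability at every sampling interval. We determine how much data this model requires. Let $m$ be the number of states, and let $\tau$ bound the product of the exit rates and the sampling interval. For $\tau<\pi$, order $m^2$ observations are necessary and sufficient, and the spectral assumption is not needed. For $\tau>\pi$, the requirement is exponential in $m$, with sharp base $(\tau/\pi)^4$. With subexponentially many observations, no procedure then improves in the worst case on a guess that ignores the data, even if the chain mixes rapidly and its eigenvalues are known. A single projected posterior, costing one matrix logarithm per independent draw, attains all of our upper bounds. We also show that reversibility, or a second sampling interval, removes the exponential barrier.

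## 1 Introduction

Many processes modeled as CTMCs are recorded only at multiples of a sampling interval $\Delta$. The data then inform the generator $\mathbf L$ through the transition matrix $\mathbf P=\exp\{\Delta\mathbf L\}$. For a rapidly mixing chain with $m$ comparably likely states, order $m^2$ observations suffice to learn $\mathbf P$ (Wolfer & Kontorovich, 2019). Transition rates, and forecasts at times off the sampling grid, require $\mathbf L$ itself. We ask when $\mathbf L$ can be learned from a comparable amount of data.

Methods for this task include data augmentation (Bladt & Sørensen, 2005), adjusted matrix logarithms (Israel et al., 2001), and spectral fitting (Crommelin & Vanden-Eijnden, 2006). Our starting point is Tang et al. (2025), who target chains with tens to hundreds of states. They secure identifiability through a biorthogonal decomposition of $\mathbf L$ with real eigenvalues, and give asymptotic theory for fixed $m$. Finite-sample results are recent and concern other models. Fuksa et al. (2026) give guarantees for unitary dynamics under a norm bound on the generator. Ivashkov et al. (2026) show that, at coarse time resolution, learning a Lindbladian can cost exponentially many samples in the number of qubits.

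Distinct generators can share a transition matrix (Speakman, 1967), and two classical conditions prevent this. First, at most one generator of $\mathbf P$ has all exit rates below $\pi/\Delta$ (Cuthbert, 1973; Davies, 2010). Bauer et al. (2024) show that $\pi$ is sharp here. Second, a generator with real and distinct eigenvalues is determined by $\mathbf P$ whatever the value of $\Delta$ (Singer & Spilerman, 1976; Bauer et al., 2024). The second condition appears to free inference from the sampling interval. Both conditions, however, presume that $\mathbf P$ is known exactly.

We show that the threshold $\pi$ survives the assumption of real eigenvalues, as the boundary between polynomial and exponential sample size. Theorem 1 gives the sample complexity on both sides, including the exponential rate. Theorem 2 shows that above the threshold the exponential cost applies to every nontrivial accuracy. These lower bounds hold for all procedures, Bayesian or otherwise, within the model of Tang et al. (2025). Theorems 3 and 4 show that one condition number governs the difficulty at an individual generator, and that a simple posterior adapts to it. To our knowledge, no minimax theory in growing dimension was previously available for this model.

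Section 2 sets out the model and Section 3 defines the posterior. Section 4 states the main results, Section 5 gives three applications, and Section 6 concludes. All proofs are in the Appendix.

## 2 Modeling Discretely Observed Chains

### 2.1 Definition

A generator on $\{1,\dots,m\}$, $m\ge2$, is a real matrix $\mathbf L$ with non-negative off-diagonal entries and $\mathbf L\mathbf 1=0$. The exit rate of state $p$ is $-\mathbf L(p,p)$. We measure time in units of $\Delta$, so that $\mathbf P=e^{\mathbf L}$. The data $\mathbf x_n=(x_0,\dots,x_n)$ form a Markov chain with transition matrix $\mathbf P$ and arbitrary initial state. Errors are measured in the norm
$$\|M\|=\max_p\sum_q|M(p,q)|.$$
If the exit rates are at most $\tau$, then $\mathbf L+\tau I$ is non-negative and
$$\|\mathbf L+\tau I\|=\tau. \tag{1}$$
Accuracy $\tau$ is therefore available without data, by guessing $-\tau I$.

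### 2.2 Condition number of the generator

We call $\mathbf L$ *principal* if its eigenvalues satisfy $|\mathrm{Im}\,z|<\pi$, so that $\mathbf L$ is the principal logarithm of $\mathbf P$. This holds if the eigenvalues are real, and by (1) it holds if $\tau<\pi$.

Let $\mathcal Z$ be the space of complex $m\times m$ matrices with zero row sums. Write $[M,H]=MH-HM$, and define
$$\mathcal AH=[\mathbf L,H],\qquad \varphi(z)=\frac{e^z-1}{z}.$$
The operator $\mathcal A$ preserves $\mathcal Z$, and (1) gives $\|\mathcal A\|\le2\tau$. The derivative of the exponential at $\mathbf L$ is
$$H\mapsto\int_0^1e^{t\mathbf L}He^{(1-t)\mathbf L}\,dt=\{\varphi(\mathcal A)H\}\mathbf P .$$
The eigenvalues of $\mathcal A$ are differences of eigenvalues of $\mathbf L$, so $\varphi(\mathcal A)$ is invertible when $\mathbf L$ is principal. We set
$$\kappa=\kappa(\mathbf L)=\|\varphi(\mathcal A)^{-1}\|_{\mathcal Z\to\mathcal Z}.$$
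Since $\mathcal A$ has a nontrivial kernel, $\kappa\ge1$. This is a version of the usual condition number of the matrix logarithm (Higham, 2008).

## 3 Projected posterior inference

Give the rows of $\mathbf P$ independent $\mathrm{Dir}(\boldsymbol\alpha)$ priors with $\boldsymbol\alpha\in(0,1]^m$, and let $\mathbf c_p$ be the vector of transition counts out of $p$. One draw $\tilde{\mathbf L}$ from the *projected posterior* is produced as follows.

1. Draw $\tilde{\mathbf P}(p,\cdot)\sim\mathrm{Dir}(\boldsymbol\alpha+\mathbf c_p)$, independently over $p$.
2. Compute the principal logarithm of $\tilde{\mathbf P}$. If it does not exist, return the zero matrix.
3. Replace negative off-diagonal entries by zero, and reset the diagonal so that rows sum to zero.

The draws are valid generators and are independent given the data. The procedure uses the data only through the counts, and needs neither $\tau$ nor $\kappa$.

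These ingredients are established, and our contribution is their analysis. Step 3 is the diagonal adjustment studied by Israel et al. (2001) and Davies (2010). Projection of posterior draws is developed by Astfalck et al. (2024). Step 3 at most doubles the distance to any generator, because off-diagonal errors do not increase and each diagonal error is at most the sum of the other errors in its row.

## 4 Theoretical results

Unless stated otherwise, $a$ and $C$ are positive constants that depend only on $\tau$ and may change between lines.

### 4.1 Sample complexity of the generator

We use three assumptions.

**(A1)** $\mathbf P(p,q)\ge c/m$ for all $p,q$, where $0<c<1$.

**(A2)** The eigenvalues of $\mathbf L$ are real and distinct.

**(A3)** All exit rates are at most $\tau$.

Assumption (A1) is the full-support condition of Tang et al. (2025). For fixed $c$ it excludes rare states and bounds the mixing time uniformly in $m$. Their prior on the eigenvalues gives probability one to real and distinct values, as in (A2).

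Let $\mathcal R_m(\tau,c)$ be the set of generators satisfying (A1)–(A3). Let $N=N_m(\tau,c,\epsilon)$ be the least $n$ for which some possibly randomized estimator satisfies
$$\mathbb P_{\mathbf L}(\|\hat{\mathbf L}-\mathbf L\|\le\epsilon)\ge2/3$$
for every $\mathbf L\in\mathcal R_m(\tau,c)$ and every initial state.

**Theorem 1.** *For each $\tau>0$ there are $m_0,c_0,\epsilon_0>0$ such that the following hold when $m\ge m_0$, $m^{-2}\le c\le c_0$ and $0<\epsilon\le\epsilon_0$.*

*(i) If $\tau<\pi$, then*
$$\frac{am^2}{\epsilon^2}\le N\le\frac{Cm^2}{c\epsilon^2}.$$

*(ii) If $\tau=\pi$, then $am^2/\epsilon^2\le N\le Cm^{10}/(c\epsilon^2)$.*

*(iii) If $\tau>\pi$, then $\gamma=(32\tau e^\tau c)^{1/2}$ is at most $(\tau-\pi)/2$, and*
$$\frac{ac}{m^2}\Big(\frac{\tau-\gamma}{\pi}\Big)^{4m}\le N\le\frac{Cm^{10}}{c\epsilon^2}\Big(\frac{\tau}{\pi}\Big)^{4m}.$$

*A draw from the projected posterior attains every upper bound, and does so in (i) without (A2). The lower bound in (iii) holds even if the estimator is given the eigenvalues of $\mathbf L$.*

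For fixed $c$, both sides of (iii) are exponential in $m$, and their bases agree as $c\to0$. For $c=m^{-2}$ and fixed $\epsilon$, they match up to polynomial factors:
$$N=(\tau/\pi)^{4m}\,m^{O(1)}.$$
This is compatible with root-$n$ asymptotics for fixed $m$, which leave the dependence on dimension unspecified.

The difficult chains in (iii) are simple. They move through the states in order, occasionally skip from an early state to a late one, and restart at a low rate. A long directed path has real eigenvalues, but it has approximate eigenvectors at complex frequencies (Reichel & Trefethen, 1992; see also Varah, 1979). Once $\tau>\pi$, two such frequencies can differ by $2\pi i$. We use them to build a change of basis that moves $\mathbf L$ by a constant, keeps it a generator, and almost fixes $\mathbf P$.

A different construction shows that asking for less accuracy does not remove the barrier.

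**Theorem 2.** *Let $\tau>\pi$ and $0<\epsilon<\tau$. There are $a,c>0$, depending on $\tau$ and $\epsilon$, such that $N_m(\tau,c,\epsilon)\ge e^{am}$ for all large $m$. This holds even if the estimator is given the eigenvalues of $\mathbf L$.*

By (1), the range $\epsilon<\tau$ cannot be extended. The proof rests on a structural fact, Lemma 6. Any fixed block with spectral radius below one can be padded with a non-negative block so that an exponentially small perturbation makes all eigenvalues real. Thus (A2) does not prevent a large chain from containing a subsystem that is aliased up to exponentially small error. Padding to control a spectrum goes back to Boyle & Handelman (1991). Taking high roots to control the signs of a power series is an idea of Laffey et al. (2016).

### 4.2 Posterior contraction at a given generator

We now turn from the worst case to an individual generator.

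**Theorem 3.** *Let $\mathbf L$ be a principal generator satisfying (A1) and (A3).*

*(i) If $0<\epsilon\le\tau$ and $n\ge C\kappa^2m^2/(c\epsilon^2)$, then*
$$\mathbb E_{\mathbf L}\,\mathbb P(\|\tilde{\mathbf L}-\mathbf L\|>\epsilon\mid\mathbf x_n)\le e^{-m}.$$

*(ii) Suppose that $\kappa\ge4$, that all entries of $\mathbf L+\tau I$ are at least $\eta>0$, and that $0<\epsilon\le a\eta$. There is a generator $\mathbf L'$ satisfying (A3), similar to $\mathbf L$ and within $10\epsilon$ of it, with the following property. Any estimator with accuracy $\epsilon$ and confidence $2/3$ at both generators requires $n\ge ac\kappa^2/(m\epsilon^2)$.*

In the setting of (ii), the local sample complexity is therefore $\kappa^2/\epsilon^2$ up to factors polynomial in $m/c$. No eigenvalue gaps enter. The standard inverse function theorem linearizes the logarithm within distance of order $\kappa^{-2}$ of $\mathbf P$, which would require a sample size of order $\kappa^4$. Lemma 1 extends the linearization to distance of order $\kappa^{-1}$, and this gives the sharp exponent.

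**Theorem 4.** *Let $\mathbf L$ satisfy (A3).*

*(i) If $\tau<\pi$, then $\kappa\le2+\tau-\tau\cot\tau$.*

*(ii) If $\tau\ge\pi$ and (A2) holds, then $\kappa\le Cm^4(\tau/\pi)^{2m}$.*

*(iii) If $\mathbf L$ is reversible and (A1) holds, then $\kappa\le(1+2\tau)m/c$.*

Part (i) is the Bernoulli series estimate familiar from the Magnus expansion (Blanes et al., 2009). Part (ii) uses a Blaschke product to bound a resolvent, a technique found in Nikolski (2006) and related to Davies & Simon (2006).

## 5 Applications

### 5.1 Reversible chains

By Theorems 3 and 4, $Cm^4/(c^3\epsilon^2)$ observations suffice for reversible generators satisfying (A1) and (A3), at every $\tau$. Reversibility implies real eigenvalues, but it is a far stronger assumption statistically. The randomly generated matrices in the simulation study of Tang et al. (2025) are symmetric, so that study does not probe the barrier found here.

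### 5.2 Forecasting off the sampling grid

Under (A1), $e^{t\mathbf L}=\mathbf P^t$ can be learned from order $m^2$ observations for each fixed positive integer $t$. Every other horizon is exponentially harder.

**Corollary 1.** *Let $\tau>\pi$ and let $t>0$ be a non-integer. There are $a,c,\epsilon>0$, depending on $\tau$ and $t$, such that for large $m$, estimating $e^{t\mathbf L}$ over $\mathcal R_m(\tau,c)$ with accuracy $\epsilon$ and confidence $2/3$ requires $e^{am}$ observations.*

### 5.3 A second sampling interval

The barrier can be removed by design, without sampling faster and without any spectral assumption. Suppose we observe two trajectories of length $n$, with spacings $1$ and $1+\delta$. Draw $\tilde{\mathbf P}$ and $\tilde{\mathbf P}'$ from their Dirichlet posteriors, and apply Step 3 to $\delta^{-1}\log(\tilde{\mathbf P}^{-1}\tilde{\mathbf P}')$.

**Corollary 2.** *Let $\mathbf L$ be any generator satisfying (A1) and (A3), and let $0<\delta<\pi/\tau$ and $0<\epsilon\le\tau$. If $n\ge C(\tau,\delta)m^2/(c\epsilon^2)$, this draw exists and lies within $\epsilon$ of $\mathbf L$ with probability at least $1-2e^{-m}$.*

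## 6 Conclusions

Real and distinct eigenvalues identify a generator at every sampling interval, but they do not move the threshold for inference from polynomially many observations. Below $\tau=\pi$ the assumption is unnecessary, and above it the assumption is insufficient. Uniform guarantees for large chains sampled slowly therefore need further structure, such as reversibility, or a different design.

Three gaps remain. We have not determined the polynomial order at $\tau=\pi$, or the exact dependence of the exponential base on a fixed $c$. Also, Theorem 3(ii) concerns strictly positive rates. When many rates vanish, procedures that exploit non-negativity more fully may do better than $\kappa$ suggests.

## Appendix: Technical Proofs

### A.1 Supporting Lemmas

**Lemma 1.** *Let $\mathbf L$ be principal and satisfy (A3). For every real $E\in\mathcal Z$ with $\|E\|\le a/\kappa$, the principal logarithm of $\mathbf P+E$ exists and*
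$$\|\log(\mathbf P+E)-\mathbf L-\varphi(\mathcal A)^{-1}(E\mathbf P^{-1})\|\le C\kappa^2\|E\|^2.$$
*In particular, $\|\log(\mathbf P+E)-\mathbf L\|\le C\kappa\|E\|$.*

*Proof.* We absorb the ill-conditioned directions into a change of basis. Let $\varphi_2(z)=\{\varphi(z)-1\}/z$, an entire function. For $Y\in\mathcal Z$ put
$$H=\varphi(\mathcal A)^{-1}Y,\qquad X=\varphi_2(\mathcal A)H.$$
Then $X\in\mathcal Z$ and $\|X\|\le C\|H\|\le C\kappa\|Y\|$. Moreover $\mathcal AX=Y-H$, and hence $(e^{\mathcal A}-1)X=\varphi(\mathcal A)Y-Y$. Since $e^{\mathcal A}X=\mathbf PX\mathbf P^{-1}$,
$$[X,\mathbf L]=H-Y,\qquad [X,\mathbf P]=\{Y-\varphi(\mathcal A)Y\}\mathbf P. \tag{2}$$
Thus $[X,\mathbf P]=O(\|Y\|)$, with no factor of $\kappa$.

For $\|Y\|<a/\kappa$ define $\Lambda(Y)=(I+X)(\mathbf L+Y)(I+X)^{-1}\in\mathcal Z$. We use the identity
$$(I+X)M(I+X)^{-1}=M+[X,M](I+X)^{-1} \tag{3}$$
and the expansion $e^{\mathbf L+Y}=\mathbf P+\{\varphi(\mathcal A)Y\}\mathbf P+O(\|Y\|^2)$. Together with (2), they give
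$$\Lambda(Y)=\mathbf L+H+O(\kappa^2\|Y\|^2),\qquad e^{\Lambda(Y)}=\mathbf P+Y\mathbf P+O(\kappa\|Y\|^2).$$

The map $F(Y)=(e^{\Lambda(Y)}-\mathbf P)\mathbf P^{-1}-Y$ is holomorphic with values in $\mathcal Z$. As $\|\mathbf P^{-1}\|\le e^{2\tau}$, we have $\|F(Y)\|\le C\kappa\|Y\|^2$. By Cauchy's estimate, $F$ is $1/2$-Lipschitz on a smaller ball of radius $a/\kappa$.

After reducing $a$ again, the equation $Y=E\mathbf P^{-1}-F(Y)$ has a unique solution in that ball whenever $\|E\|\le a/\kappa$. The solution is holomorphic in $E$ and real for real $E$. It satisfies $\|Y\|\le C\|E\|$ and $Y=E\mathbf P^{-1}+O(\kappa\|E\|^2)$. Therefore $\mathbf L_E=\Lambda(Y)$ is a logarithm of $\mathbf P+E$ with the stated expansion.

It remains to check the branch. Differentiating $e^{\mathbf L_E}=\mathbf P+E$ shows that the derivative of the exponential at $\mathbf L_E$ maps $\mathcal Z$ onto $\mathcal Z$, so it is injective there. Suppose that $E$ is real and $\mathbf L_E$ has an eigenvalue $z$ with $|\mathrm{Im}\,z|=\pi$. Take a right eigenvector $\phi$ for $z$ and a left eigenvector $\psi$ for $\bar z$. Since $\bar z\ne0$, we have $\psi^\top\mathbf 1=0$, so $\phi\psi^\top\in\mathcal Z$. The derivative multiplies this matrix by $(e^z-e^{\bar z})/(z-\bar z)=0$, a contradiction. Hence the eigenvalues of $\mathbf L_{tE}$ remain in $|\mathrm{Im}\,z|<\pi$ for $0\le t\le1$. ∎

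**Lemma 2.** *Under (A1), if $0<u\le1$ and $n\ge Cm^2/(cu^2)$, then $\|\tilde{\mathbf P}-\mathbf P\|\le u$ with probability at least $1-e^{-m}$, jointly over the data and the draw. Here $C$ is absolute.*

*Proof.* Put $k=cn/(4m)$ and $v=u/6$. The number $n_p$ of transitions out of $p$ stochastically dominates a $\mathrm{Bin}(n-1,c/m)$ variable. By Chernoff's bound, $\mathbb P(n_p<k)\le e^{-k/4}$.

The successive destinations from $p$ are independent draws from $\mathbf P(p,\cdot)$. Fix a nonempty proper set $B$ of states, and let $S_j$ be the centered count of $B$ among the first $j$ destinations. By Hoeffding's lemma, $\exp(4vS_j-2v^2j)$ is a supermartingale. The maximal inequality gives
$$\mathbb P(S_j\ge jv\text{ for some }j\ge k)\le e^{-2kv^2}.$$

Given data with $n_p\ge k$, the variable $\tilde{\mathbf P}(p,B)$ has a Beta law whose mean is within $m/k\le v$ of the empirical frequency. A $\mathrm{Beta}(b,b')$ variable exceeds its mean by $v$ with probability at most $e^{-2(b+b'+1)v^2}$ (Marchal & Arbel, 2017), and here $b+b'\ge k$.

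The error in row $p$ equals $2\max_B\{\tilde{\mathbf P}(p,B)-\mathbf P(p,B)\}$. A union bound gives failure probability at most $m(e^{-k/4}+2^{m+1}e^{-ku^2/18})$, which is below $e^{-m}$ for large $C$. ∎

**Lemma 3.** *Let $\mathbf P$ satisfy (A1), and let $\mathbf P'$ be stochastic. From a common initial state, a test between them with both error probabilities at most $1/3$ requires $n\ge2c/(9m\|\mathbf P'-\mathbf P\|^2)$.*

*Proof.* Bounding Kullback–Leibler divergence by chi-squared divergence, each transition contributes at most $(m/c)\|\mathbf P'-\mathbf P\|^2$. The test requires total variation at least $1/3$. By Pinsker's inequality the total divergence is then at least $2/9$. ∎

An estimator with accuracy $\epsilon$ and confidence $2/3$ at two targets more than $2\epsilon$ apart yields such a test.

**Lemma 4.** *Let $K$ be an $m\times m$ matrix with real eigenvalues and $\|K\|\le1$. If $0<r\le1$ and $|\mathrm{Im}\,z|\ge r$, then $\|(z-K)^{-1}\|\le4e\,m(m+1)r^{-m}$.*

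*Proof.* For $|z|>1+1/(2m)$ the Neumann series gives the bound $2m$. Otherwise let $R=1+1/m$, let $\lambda_j$ be the eigenvalues, and put
$$B(w)=\prod_{j=1}^m\frac{R(w-\lambda_j)}{R^2-\lambda_jw},\qquad f(w)=\frac{B(z)-B(w)}{z-w}.$$
By the Cayley–Hamilton theorem $B(K)=0$, so $(z-K)f(K)=B(z)I$. Since $|B|\le1$ on $|w|\le R$, we have $|f|\le4m$ on $|w|=R$. Cauchy's estimates give $\|f(K)\|\le4m\sum_{j\ge0}R^{-j}=4m(m+1)$.

For $|\zeta|<1$ and $-1<x<1$, the number $\omega=(\zeta-x)/(1-x\zeta)$ satisfies
$$\frac{|\omega|}{1-|\omega|^2}\ge\frac{|\mathrm{Im}\,\omega|}{1-|\omega|^2}=\frac{|\mathrm{Im}\,\zeta|}{1-|\zeta|^2}\ge\frac{|\mathrm{Im}\,\zeta|}{1-|\mathrm{Im}\,\zeta|^2}.$$
Hence $|\omega|\ge|\mathrm{Im}\,\zeta|$. Taking $\zeta=z/R$ and $x=\lambda_j/R$ gives $|B(z)|\ge(r/R)^m\ge r^m/e$. ∎

A sequence of vectors or matrices indexed by $m$ is *negligible* if its entries are uniformly $O(e^{-bm})$ for some $b>0$. We write $M\simeq M'$ if the difference is negligible, and $M\preceq M'$ if $M\le M'$ entrywise up to a negligible term. The next lemma turns nearly non-negative matrices into generators.

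**Lemma 5.** *Fix $\tau$ and $C_0$, and let $\sigma=\tau-\gamma>0$ with $\gamma\ge1/m$. Let $M_0,M_1$ be real matrices of order $m-1$ with the same real and distinct eigenvalues. Suppose that $w,g\in[1,C_0]^{m-1}$ satisfy*
$$0\preceq M_s,\qquad M_sw\preceq w,\qquad g^\top M_s\preceq g^\top\qquad(s=0,1). \tag{4}$$
*Put $K_s=W^{-1}M_sW$ with $W=\mathrm{diag}(w)$, and put $c=\gamma^2e^{-\tau}/(8\tau C_0^2)$. For large $m$ there are $\mathbf L_0,\mathbf L_1\in\mathcal R_m(\tau,c)$ with the same eigenvalues such that*
$$\|\mathbf L_1-\mathbf L_0\|\ge(\sigma^2/\tau)\|K_1-K_0\| \tag{5}$$
*and, for all $t>0$,*
$$\frac\sigma\tau\|e^{t\sigma K_1}-e^{t\sigma K_0}\|\le e^{t\tau}\|e^{t\mathbf L_1}-e^{t\mathbf L_0}\|\le4\|e^{t\sigma K_1}-e^{t\sigma K_0}\|. \tag{6}$$

*Proof.* We add one state, and then add restarts that give both chains the same stationary law. Let $\theta=\gamma/(4\tau C_0^2)$. Define a probability vector $\mu$ by $\mu_p=\theta g_pw_p/m$ for $p<m$, so that $1-\mu_m\le\gamma/(4\tau)$. Set
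$$\bar K_s=\begin{pmatrix}K_s&\mathbf 1-K_s\mathbf 1\\0&1\end{pmatrix},\qquad \Gamma=I-\mathbf 1\mu^\top,\qquad \mathbf L_s=\Gamma(\sigma\bar K_s-\tau I).$$
Then $\mathbf L_s\mathbf 1=0$ and
$$\mathbf L_s+\tau I=\sigma\bar K_s+\mathbf 1\nu_s^\top,\qquad \nu_s^\top=\mu^\top(\tau I-\sigma\bar K_s).$$
By (4), $0\preceq\bar K_s$. For $q<m$ we have $(\mu^\top\bar K_s)_q=\theta(g^\top M_s)_qw_q/m\preceq\mu_q$, so $\nu_s(q)\succeq\gamma\theta/m$. Also $\nu_s(m)\succeq\gamma\mu_m-\sigma(1-\mu_m)\ge\gamma/2$.

Since $\gamma\theta/m$ is at least a constant times $m^{-3}$, every entry of $\mathbf L_s+\tau I$ exceeds $\gamma\theta/(2m)$ for large $m$. Thus $\mathbf L_s$ is an irreducible generator satisfying (A3). The entrywise bound $e^{\mathbf L_s}\ge e^{-\tau}(\mathbf L_s+\tau I)$ gives (A1).

On vectors modulo constants, $\mathbf L_s$ acts as $\sigma K_s-\tau I$. Its remaining eigenvalue is zero, which is simple by irreducibility. This gives (A2) and equality of the spectra.

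Because $\Gamma\bar K_s\Gamma=\Gamma\bar K_s$, the exponential series gives
$$e^{t\mathbf L_s}=\mathbf 1\mu^\top+e^{-t\tau}\Gamma e^{t\sigma\bar K_s}.$$
If the last row of $D$ vanishes, then $(\sigma/\tau)\|D\|\le\|\Gamma D\|\le2\|D\|$. If $D$ also has zero row sums, its norm is between one and two times that of its leading block. Apply this to $\bar K_1-\bar K_0$ and to $e^{t\sigma\bar K_1}-e^{t\sigma\bar K_0}$. ∎

We will apply Lemma 5 to similar matrices $M_1=T^{-1}M_0T$ whose real eigenvalues may repeat. An arbitrarily small change to the diagonal of a real triangular form of $M_0$, carried to $M_1$ by $T$, makes them distinct. For each $m$ we take this change small enough to preserve all the estimates below.

**Lemma 6.** *Let $F$ be a fixed real $k\times k$ matrix with spectral radius below one. There is a constant $C_0$ such that, for all large $m$, there are a non-negative matrix $B$ of order $m-1-k$ and vectors $w,g$ with entries in $[1,C_0]$ satisfying*
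$$Bw\le w,\qquad g^\top B\le g^\top,\qquad F\oplus B\simeq M,$$
*where $M$ is a real matrix with only real eigenvalues.*

*Proof.* Constants here depend on $F$.

*Step 1: a power series.* Let $\chi(t)=\det(I-tF)$, and fix $y<x<1$ with $y$ above the spectral radius. Since $\chi$ has no zero in $|t|\le1/y$, for each integer $\ell\ge1$,
$$\chi(t)^{-1/(2\ell)}=1+\sum_{j\ge1}\delta_jt^j,\qquad|\delta_j|\le Cy^j/\ell.$$
Write $\sqrt{1-xt}=1-\sum_{j\ge1}b_jx^jt^j$ and put $b_0=1$. The $b_j$ are positive and of order $(j+1)^{-3/2}$, so $b_{j-i}\le C(i+1)^{3/2}b_j$ for $0\le i\le j$. Define $f(t)=\sum_{j\ge1}f_jt^j$ by
$$1-f(t)=\sqrt{1-xt}\;\chi(t)^{-1/(2\ell)}.$$
Then
$$\Big|\frac{f_j}{b_jx^j}-1\Big|\le\frac C\ell\sum_{i\ge1}(i+1)^{3/2}(y/x)^i.$$
Fix $\ell$ so that the right side is below one. We obtain
$$0<f_j\le2x^j,\qquad f(1)<1,\qquad\chi(t)\{1-f(t)\}^{2\ell}=(1-xt)^\ell. \tag{7}$$

*Step 2: the matrix $B$.* Split $m-1-k$ into $2\ell$ parts differing by at most one. For a part of size $d$, take the companion matrix of $z^d-\sum_{j\le d}f_jz^{d-j}$. It has ones on the superdiagonal and last row $(f_d,\dots,f_1)$. Let $B$ be the direct sum of these blocks.

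We may take $w=\mathbf 1$. On each block, the vector $g_q=1-\sum_{j\le d-q}f_j$, $1\le q\le d$, satisfies $g^\top B\le g^\top$. Its entries lie in $[1-f(1),1]$, and we divide it by $1-f(1)$.

*Step 3: making the eigenvalues real.* By a fixed real similarity we may assume that $F$ is a direct sum of companion matrices. Then $F\oplus B$ is the direct sum of the companion matrices of monic polynomials $p_1,\dots,p_h$, with $h$ independent of $m$.

Let $|\cdot|_1$ denote the sum of absolute coefficients, and let $p^*(t)=t^{\deg p}p(1/t)$. Both $|p_i^*|_1$ and $|1/p_i^*|_1$ are bounded in $m$. For the blocks of $B$ this follows from $f(1)<1$. For those of $F$ it follows because $\chi$ has no zero in the closed unit disc.

Put $Q(z)=z^{m-1-\ell}(z-x)^\ell$ and $R=p_1\cdots p_h-Q$. The tails of $f$ omitted in Step 2 are negligible. By (7), $|R|_1\le\zeta^h$ for some negligible $\zeta\in(0,1)$.

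The quotient of any polynomial $R'$ by $p_i$ is the polynomial part of $R'(z)z^{-\deg p_i}/p_i^*(1/z)$. Hence the quotient and the remainder both have norm at most $C|R'|_1$. As $\deg R<m-1$, repeated division gives
$$R=\sum_{i=1}^hR_i\,p_1\cdots p_{i-1},\qquad\deg R_i<\deg p_i,\qquad|R_i|_1\le C\zeta^h.$$

Let $M$ represent multiplication by $z$ on $\mathbb R[z]/(Q)$, with rows recording the images of the basis
$$e_{i,j}=\zeta^{-i}z^jp_1\cdots p_{i-1},\qquad1\le i\le h,\quad0\le j<\deg p_i.$$
Its characteristic polynomial is $Q$, whose roots are real. It differs from $F\oplus B$ only in the last row of each block. For $i<h$ the extra term is $\zeta e_{i+1,0}$. For $i=h$ it is $\zeta^{-h}R$, whose coordinates in block $i$ are those of $\zeta^{i-h}R_i$. All these entries are $O(\zeta)$. ∎

### A.2 Proofs of Theorems

*Proof of Theorem 3.* For (i), apply Lemma 2 with $u=a\epsilon/\kappa$. For small $a$, Lemma 1 gives $\|\log\tilde{\mathbf P}-\mathbf L\|\le\epsilon/2$. Step 3 of the sampler at most doubles this error.

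For (ii), use the notation of Lemma 1. By taking the real or imaginary part of a maximizer, choose a real $Y\in\mathcal Z$ with $\|H\|\ge\kappa\|Y\|/2\ge2\|Y\|$. Scale it so that $\|H\|=5\epsilon$. Since $\eta\le\tau$, we have $\|X\|\le1/5$ when $a$ is small.

Put $\mathbf L'=(I+X)\mathbf L(I+X)^{-1}$. By (2) and (3),
$$2\epsilon<\|\mathbf L'-\mathbf L\|\le10\epsilon,\qquad\|e^{\mathbf L'}-\mathbf P\|\le C\|Y\|\le C\epsilon/\kappa.$$
The rows of $\mathbf L'$ sum to zero, and $\mathbf L'+\tau I\ge0$ once $10\epsilon\le\eta$. Lemma 3 completes the proof. ∎

*Proof of Theorem 4.* For (i), $1/\varphi(z)=\sum_jB_jz^j/j!$ on $|z|<2\pi$, where the $B_j$ are the Bernoulli numbers. Hence $\kappa\le\sum_j|B_j|(2\tau)^j/j!=2+\tau-\tau\cot\tau$.

For (ii), subtract the poles in $|z|\le2\tau$ to write
$$\frac1{\varphi(z)}=h(z)+\sum_{0<|k|\le\tau/\pi}\frac{2\pi ik}{z-2\pi ik}.$$
The function $h$ is holomorphic on a disc of radius greater than $2\tau$, so $\|h(\mathcal A)\|\le C$. For each remaining term,
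$$(\mathcal A-2\pi ik)^{-1}E=-\frac{\mathrm{sgn}\,k}{2\pi i}\int_{\mathbb R}(x+i\pi k-\mathbf L)^{-1}E\,(x-i\pi k-\mathbf L)^{-1}\,dx.$$
To verify this, take $E$ to be the outer product of a right and a left eigenvector and apply the residue theorem. Such matrices span all matrices by (A2).

Lemma 4, with $K=I+\mathbf L/\tau$ and $r=\pi/\tau$, bounds each resolvent by $Cm^2(\tau/\pi)^m$. For $|x|>3\tau$ each is also at most $1/(|x|-2\tau)$. Integrating gives (ii).

For (iii), let $\mu$ be the stationary law, so that $\mu_p\ge c/m$. By reversibility, $\mathcal A$ is self-adjoint for the Hilbert norm
$$\|H\|_\mu^2=\sum_{p,q}\mu_p|H(p,q)|^2/\mu_q.$$
Its spectrum lies in $[-2\tau,2\tau]$, where $\varphi\ge1/(1+2\tau)$. Each of $\|H\|$ and $\|H\|_\mu$ is at most $(m/c)^{1/2}$ times the other, and the claim follows. ∎

*Proof of Theorem 1.* The upper bounds follow from Theorems 3(i) and 4. We prove the two lower bounds in turn.

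*The polynomial lower bound.* Let $k=\lfloor m/2\rfloor$ and $\delta=17\epsilon\le\min(1,\tau/4)$. Let $\Omega$ be a symmetric $k\times k$ matrix with zero diagonal and other entries $\pm1$. Define
$$V_\Omega=\frac\delta m\,\Omega\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\mathbf L_*=\frac\tau2\Big(\frac{\mathbf 1\mathbf 1^\top}m-I\Big),\qquad\mathbf L_\Omega=\mathbf L_*+V_\Omega,$$
padding $V_\Omega$ with zeros if $m$ is odd. Every entry of $\mathbf L_\Omega+\tau I$ is at least $\tau/(4m)$. So (A1) and (A3) hold with room to spare when $c\le\tau e^{-\tau}/5$.

An arbitrarily small symmetric perturbation gives (A2). Indeed, the discriminant is a nonzero polynomial on symmetric generators, since the nearest-neighbor path has distinct eigenvalues.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{k(k-1)/16}$ choices of $\Omega$ that pairwise differ in at least $k(k-1)/16$ upper-triangular entries. Averaging over rows, their generators are at least $\delta(k-1)/(2m)\ge\delta/8>2\epsilon$ apart.

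We have $e^{\mathbf L_\Omega}-e^{\mathbf L_*}=e^{-\tau/2}V_\Omega\varphi(V_\Omega)$. The spectral norm of $V_\Omega$ is at most one, so each row of this difference has Euclidean norm at most $e\delta/\sqrt m$. The entries of $e^{\mathbf L_*}$ are at least $a/m$. The divergence of each trajectory law from that under $\mathbf L_*$ is thus at most $Cn\delta^2$. Fano's inequality gives $n\ge am^2/\epsilon^2$.

*The exponential lower bound.* Choose $c_0$ so that $\gamma\le(\tau-\pi)/2$. The condition $c\ge m^{-2}$ ensures $\gamma\ge1/m$. Put
$$\sigma=\tau-\gamma,\qquad r=\pi/\sigma\le r_0=2\pi/(\tau+\pi)<1.$$
All estimates below are uniform in $\gamma$. Index matrices by $0,\dots,d$, where $d=m-2$, and let $S$ be the shift with $S(p,p+1)=1$.

*Step 1: a matrix that almost commutes with $e^{\sigma S}$.* With $l=p+d-q$, define
$$Z(p,q)=(-1)^{d-q}(2ir)^{l}\binom{d-p+q}{q}\Big/\binom{2d}d.$$
Then $Z(0,d)=1$. We use the inequalities $\binom jq\le2^j/\sqrt{j+1}$, $\binom{2d}d\ge4^d/(2\sqrt d)$ and $(2d-l+1)(l+1)\ge2d+1$. They give
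$$|Z(p,q)|\le\sqrt{2(l+1)}\,r^l. \tag{8}$$

The $(p,q)$ entry of $[S,Z]$ is $Z(p+1,q)-Z(p,q-1)$, with out-of-range terms set to zero. By Pascal's rule this equals $2irZ(p,q)$, except at $(d,0)$, where it is zero. Hence
$$\sigma[S,Z]=2\pi iZ+R,\qquad\|R\|=2\pi|Z(d,0)|\le C\sqrt m\,r^{2m}. \tag{9}$$
The derivative of $e^{-2\pi it}e^{t\sigma S}Ze^{(1-t)\sigma S}$ is $e^{-2\pi it}e^{t\sigma S}Re^{(1-t)\sigma S}$. Integrate over $[0,1]$ and take imaginary parts. With $X=\mathrm{Im}\,Z$, this gives
$$\|[e^{\sigma S},X]\|\le C\sqrt m\,r^{2m}. \tag{10}$$
In contrast, (9) gives $[S,X]\simeq2r\,\mathrm{Re}\,Z$, which is of order one.

*Step 2: restoring non-negativity.* Fix $r_0<\rho_2<\rho_1<1$. Let $u_p=\rho_1^p$, $v_q=\rho_2^{d-q}$ and $U=uv^\top$. By (8), $|Z|\le C_1U$ entrywise for a constant $C_1=C_1(\tau)$. Also $Su\le\rho_1u$ and $[S,U]\simeq(\rho_1-\rho_2)U$.

Since $v^\top u\le(d+1)\rho_1^d$, the product of any two matrices dominated entrywise by constant multiples of $U$ is negligible. Set
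$$\beta=\tfrac14(1-\rho_1)(1-\rho_2),\qquad\xi=\frac{\beta(\rho_1-\rho_2)}{2C_1},$$
and for $s=0,1$ define
$$T_s=(I+s\xi X)(I+\beta U),\qquad M_s=T_s^{-1}ST_s.$$
With $Y_s=\beta U+s\xi X$, we have $T_s\simeq I+Y_s$ and $T_s(I-Y_s)\simeq I$. So for large $m$ the inverse exists, $T_s^{-1}\simeq I-Y_s$, and both have bounded norm. It follows that
$$M_s\simeq S+[S,Y_s]\simeq S+D_s,\qquad D_s=\beta(\rho_1-\rho_2)U+2s\xi r\,\mathrm{Re}\,Z,$$
and $0\le D_s\le2\beta U$.

Take $w=\mathbf 1+u$ and $g=\mathbf 1+v$. Then
$$Sw\le w-(1-\rho_1)u,\qquad D_sw\le\frac{4\beta}{1-\rho_2}u=(1-\rho_1)u,$$
$$g^\top S\le g^\top-(1-\rho_2)v^\top,\qquad g^\top D_s\le\frac{4\beta}{1-\rho_1}v^\top=(1-\rho_2)v^\top.$$
Thus (4) holds with $C_0=2$. Both $M_s$ are similar to $S$. Lemma 5 and the remark after it give $\mathbf L_0,\mathbf L_1\in\mathcal R_m(\tau,c)$ with the same eigenvalues.

*Step 3: comparing the two generators.* The $(0,d)$ entry of $K_1-K_0$ is $2\xi rw_d/w_0\ge\xi r$, up to a negligible term. Since $\sigma^2r/\tau\ge\pi/2$, inequality (5) gives $\|\mathbf L_1-\mathbf L_0\|>\xi$ for large $m$.

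For the transition matrices we use the exact identity
$$e^{\sigma M_1}-e^{\sigma M_0}=\xi\,T_1^{-1}[e^{\sigma S},X]\,T_0.$$
By (10) and (6), $\|e^{\mathbf L_1}-e^{\mathbf L_0}\|\le C\sqrt m\,r^{2m}$. For $\epsilon\le\xi/2$, Lemma 3 now gives $N\ge acm^{-2}r^{-4m}$. ∎

*Proof of Theorem 2.* Fix $\pi<x<\sigma<\tau$ with $x^2>\epsilon\tau$. By continuity there is $y\in(0,x)$ with $xy-(x-y)^2/4=\pi^2$. On four cyclically ordered states with exit rates $(x,y,x,y)$, let $G_0$ generate forward jumps and $G_1$ backward jumps. Exchanging states 2 and 4 maps one to the other, and $\|G_1-G_0\|=2x$.

The two generators agree on functions with $f(p+2)=f(p)$. On functions with $f(p+2)=-f(p)$, in the coordinates $(f(1),f(2))$, they act as
$$\begin{pmatrix}-x&\pm x\\\mp y&-y\end{pmatrix}. \tag{11}$$
Both matrices have eigenvalues $-(x+y)/2\pm i\pi$, so both exponentiate to $-e^{-(x+y)/2}I$. Hence $e^{G_0}=e^{G_1}$.

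The matrices $F_s=(xI+G_s)/\sigma$ are non-negative with row sums $x/\sigma<1$. They satisfy (4) exactly with $w=\mathbf 1$ and $g=(1,x/y,1,x/y)^\top$. Lemma 6 gives $M_0\simeq F_0\oplus B$ with real eigenvalues. Exchanging states 2 and 4 gives a similar matrix $M_1\simeq F_1\oplus B$.

Concatenating the vectors $w$ and $g$ with those of Lemma 6 verifies (4) for $M_0$ and $M_1$. Lemma 5 then gives $\mathbf L_0,\mathbf L_1\in\mathcal R_m(\tau,c)$ with the same eigenvalues, where $c$ does not depend on $m$. By (5), for large $m$,
$$\|\mathbf L_1-\mathbf L_0\|\ge2x\sigma/\tau-o(1)>2\epsilon.$$
Since $e^{\sigma F_0}=e^{\sigma F_1}$ and the $M_s$ have bounded norm, (6) shows that $e^{\mathbf L_1}-e^{\mathbf L_0}$ is negligible. Lemma 3 completes the proof. ∎

### A.3 Proofs of Corollaries

*Proof of Corollary 1.* Use the pair constructed for Theorem 2 at accuracy $\tau/2$. Exponentiating (11) gives
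$$(e^{tG_0}-e^{tG_1})(1,2)=\frac x\pi e^{-t(x+y)/2}\sin(\pi t)\ne0.$$
By the lower bound in (6), $\|e^{t\mathbf L_1}-e^{t\mathbf L_0}\|$ stays bounded away from zero as $m$ grows. The transition matrices at time one differ negligibly, so Lemma 3 applies. ∎

*Proof of Corollary 2.* The matrix $e^{(1+\delta)\mathbf L}=e^{\delta\mathbf L}\mathbf P$ also satisfies (A1). By Lemma 2, both Dirichlet draws have error at most $u$ with probability at least $1-2e^{-m}$, provided $n\ge Cm^2/(cu^2)$.

Since $\|\mathbf P^{-1}\|\le e^{2\tau}$, for small $u$ the matrix $\tilde{\mathbf P}^{-1}\tilde{\mathbf P}'$ exists, has unit row sums, and lies within $Cu$ of $e^{\delta\mathbf L}$. The exit rates of $\delta\mathbf L$ are at most $\delta\tau<\pi$. Apply Theorem 4(i) and Lemma 1 to $\delta\mathbf L$, and take $u$ to be a sufficiently small multiple of $\epsilon$. ∎
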